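\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{convention}{Conventions}
\newtheorem*{remark}{Remark}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\AGL}{\mathrm{AGL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{On Alphabets of Nonlinear Network Coding\\ in Long Swirl-Type Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Li and Li introduced a class of multicast networks whose linear solvability over $\GF(q)$ depends on the subgroups of $\GF(q)^\times$. We ask what remains of this dependence when the alphabet is an arbitrary set of size $n$ and the code is arbitrary. Consider the network in their class with source dimension $\omega\ge n^2$ and all coding nodes of out-degree $d\ge2$. We show that it is solvable if and only if some permutation group of degree $n$ contains $d$ mutually orthogonal Latin squares and has a coset in which every permutation fixes exactly one point. Using the classification of finite simple groups, we deduce a criterion of MacNeish type. If no divisor of $n$ larger than $d$ lies in a specified set, which has $x^{1/2+o(1)}$ members up to $x$, then the network is solvable exactly when all prime factors of $n$ exceed $2d$. Hence the alphabet sizes that work for every $\omega$ have upper and lower density $(e^{-\gamma}+o(1))/\log d$ as $d\to\infty$. We also show that nonlinear codes gain nothing when $n$ is prime or $n\le3d$. In the other direction, for every $d$ we construct solutions over a positive density of sizes $n\equiv4\pmod 8$, where no linear solution exists over any abelian group.
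\end{abstract}

\section{Introduction}

In a multicast network, one source holds $\omega$ symbols from a finite alphabet, each edge carries one symbol, and every receiver must recover all the source symbols. If each receiver has maximum flow $\omega$ from the source, there is a linear solution over every sufficiently large finite field \cite{LYC}.

Among small fields, a larger one can be worse than a smaller one \cite{SYLL}. Sun, Li and Li \cite{SLL} explained this through a class of networks $\cN_{\omega,\mathbf d}$, where $\mathbf d=(d_1,\dots,d_\omega)$ lists the out-degrees of $\omega$ coding nodes arranged in a ring. They proved that a linear solution over $\GF(q)$ exists exactly when some divisor $k$ of $q-1$ satisfies
\begin{equation}\label{eq:SLL}
\frac{q-1}{k}>\sum_{i=1}^{\omega}\left\lceil\frac{d_i}{k}\right\rceil-\omega+1 .
\end{equation}
Their separations between fields come from tuples $\mathbf d=(d,\dots,d,d')$. We write $\cN(\omega;d,d')$ for these networks, and $\cN(\omega;d)$ when $d'=d$. The network $\cN(\omega;2)$ is the Swirl network of \cite{SYLL}. For large $\omega$, condition \eqref{eq:SLL} says that $\GF(q)^\times$ has a subgroup of order between $d$ and $q-1-d'$. Vector linear codes on the same networks were studied in \cite{SYLYL}.

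All of this work assumes a linear structure, and a bare alphabet has no multiplicative group. Is the subgroup demanded by the network, or only by the restriction to linear codes? And which alphabet sizes, prime powers or not, admit a solution of any kind? To our knowledge these questions have not been studied.

Combination networks suggest that the arithmetic conditions should disappear. The $(d+2,2)$-combination network is solvable over an alphabet of size $n$ exactly when there are $d$ mutually orthogonal Latin squares (MOLS) of order $n$ \cite{DFZ,RA}. For example, the $(4,2)$-combination network is solvable for $n=3$ and not for $n=6$ \cite{DFZ}. Products of linear solutions work when every maximal prime power divisor of $n$ exceeds $d$. MacNeish \cite{Mac} conjectured that this condition is necessary, extending Euler's conjecture for $n\equiv2\pmod4$. Both conjectures are false \cite{BSP}, and $d$ MOLS exist for \emph{all} sufficiently large $n$ \cite{CES}. Other known obstructions to nonlinear solutions come from graph colouring, which bounds the alphabet size from below \cite{LL}, or concern non-multicast networks \cite{CZ}. MOLS on which a transitivity assumption is imposed are studied in \cite{KS}.

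We show that long networks $\cN(\omega;d,d')$ behave differently. Their topology forces a group to exist, and the group imposes arithmetic conditions on every code. In the following outline $n$ is the alphabet size and $\omega\ge n^2$.

\begin{itemize}
\item In Sec.~\ref{sec:group}, we characterize the solvability of $\cN(\omega;d,d')$ over every alphabet in terms of permutation groups.
\item In Sec.~\ref{sec:prime}, we show that \eqref{eq:SLL} decides the solvability of $\cN(\omega;d,d')$ by arbitrary codes when $n$ is prime. We also show that $\cN(\omega;d)$ has a solution with $n\le3d$ only if $n$ is an odd prime power. This gives its exact minimum alphabet size for $\omega\ge9d^2$.
\item In Sec.~\ref{sec:main}, we prove the main result. If $n$ has no divisor larger than $d$ in a sparse exceptional set, then $\cN(\omega;d)$ is solvable exactly when all prime factors of $n$ exceed $2d$. The proportion of usable alphabet sizes is therefore asymptotic to $e^{-\gamma}/\log d$ as $d\to\infty$. For the Swirl network, the analogue of Euler's conjecture holds for a positive proportion of the $n\equiv2\pmod4$.
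\item In Sec.~\ref{sec:construction}, we construct for every $d$ solutions with $n\equiv4\pmod8$, where no linear solution exists. So some exceptions to the main result are unavoidable.
\end{itemize}

In short, the group belongs to the network and not to the type of code. Theorem~\ref{thm:min} and Lemma~\ref{lem:count}, with their corollaries, use the classification of finite simple groups. The other theorems do not.

\section{A Role of Permutation Groups in Nonlinear Solvability}\label{sec:group}

\begin{convention}
Let $\omega\ge3$ and $d_1,\dots,d_\omega\ge2$, and read indices modulo $\omega$. In $\cN_{\omega,\mathbf d}$ the source has one edge to each of the nodes $u_1,\dots,u_\omega$. A node $v_i$ has one edge from each of $u_{i-1}$ and $u_i$, and one edge to each of its own $d_i$ \emph{grey} nodes. For every set of $\omega$ grey nodes reached from the source by $\omega$ edge-disjoint paths, there is a receiver with one edge from each node of the set.

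Let $A$ be an alphabet of size $n\ge2$. The source holds a message in $A^\omega$. A \emph{code} puts on each edge a symbol of $A$ that is a function of what its tail holds or receives. It is a \emph{solution} if the symbols entering each receiver determine the message. We then call the network \emph{solvable over size $n$}. Solutions over sizes $n$ and $n'$ combine into one over size $nn'$. A code is \emph{linear} if $A$ is an abelian group and all its functions are homomorphisms. This includes scalar and vector linear codes over fields and rings.

Permutations act on the left. For standard facts on permutation groups see \cite{DM}.
\end{convention}

\begin{definition}
Two permutations of $A$ are \emph{orthogonal} if they agree at exactly one point. A set $L\subseteq\Sym(A)$ is \emph{sharply transitive} if for all $a,b\in A$ exactly one member of $L$ maps $a$ to $b$. A \emph{$d$-system} is a union of $d$ sharply transitive sets $L_1,\dots,L_d$ such that every member of $L_i$ is orthogonal to every member of $L_j$ whenever $i\ne j$.
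\end{definition}

The positions of one symbol in a Latin square form the graph of a permutation. In this way $d$-systems correspond to sets of $d$ MOLS. If $P$ is a $d$-system, so are $P^{-1}$ and $\sigma P\tau$ for all $\sigma,\tau\in\Sym(A)$. The next lemma is the nonlinear form of \cite[Lemma 1]{SLL} and \cite[Lemma 8]{SYLYL}.

\begin{lemma}\label{lem:systems}
The network $\cN_{\omega,\mathbf d}$ is solvable over $A$ if and only if there are $d_i$-systems $P_i$ on $A$, $1\le i\le\omega$, such that every product $\pi_\omega\cdots\pi_1$ with $\pi_i\in P_i$ has exactly one fixed point. Given such systems, a solution is obtained as follows. The source sends its $i$th symbol $x_i$ to $u_i$, and the $j$th grey node of $v_i$ is told which member of the $j$th sharply transitive set of $P_i$ maps $x_{i-1}$ to $x_i$.
\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

\begin{definition}
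An \emph{orthomorphism} of a group $G\le\Sym(A)$ is a permutation of $A$ that is orthogonal to every element of $G$. The group $G$ is \emph{$d$-admissible} if it contains a $d$-system and has an orthomorphism.
\end{definition}

Thus $g$ is an orthomorphism when every element of the coset $g^{-1}G$ fixes exactly one point. For regular $G$ this is the classical notion behind the Hall--Paige problem \cite{HP}. When $g$ normalizes $G$, such cosets occur in the theory of exceptional polynomials \cite{FGS}. Here $G$ is not regular, and $g$ need not normalize it.

\begin{theorem}\label{thm:group}
The following are equivalent.
\begin{enumerate}[a)]
\item $\cN(\omega;d,d')$ is solvable over $A$ for some $\omega\ge n^2$.
\item Some group $G\le\Sym(A)$ contains a $d$-system, and there is a $d'$-system $Q$ consisting of orthomorphisms of $G$.
\item $\cN(\omega;d,d')$ is solvable over $A$ for every $\omega\ge3$.
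\end{enumerate}
When $d'=d$, they hold if and only if there is a $d$-admissible group on $A$.
\end{theorem}
\begin{proof}
Assume b). In Lemma~\ref{lem:systems}, take $P_1,\dots,P_{\omega-1}$ to be the $d$-system in $G$ and take $P_\omega=Q^{-1}$. This gives c), which implies a).

Assume a), and take $P_1,\dots,P_\omega$ from Lemma~\ref{lem:systems}. Put $\rho_0=\rho_\omega=1$ and choose $\rho_i\in P_i\rho_{i-1}$ successively for $1\le i<\omega$. Replacing each $P_i$ by $\rho_i^{-1}P_i\rho_{i-1}$ leaves the products $\pi_\omega\cdots\pi_1$ unchanged. So we may assume that $1\in P_i$ for $i<\omega$.

Identify permutations with their $n\times n$ matrices. Let $W_k$ be the rational span of the product set $P_k\cdots P_1$, with $W_0$ spanned by the identity. Then
\[
W_0\subseteq W_1\subseteq\cdots\subseteq W_{\omega-1}.
\]
A matrix in $W_{\omega-1}$ has all row sums equal, so $\dim W_{\omega-1}<n^2\le\omega$. Hence $W_k=W_{k-1}$ for some $k$ with $1\le k<\omega$. The space $W_{k-1}$ then contains the identity and is closed under left multiplication by $P_k$. It therefore contains the finite group $G$ generated by $P_k$.

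For $\pi\in P_\omega$, the linear form
\[
X\longmapsto \operatorname{tr}(\pi X)-\frac1n\sum_{a,b\in A}X_{ab}
\]
vanishes on $P_{\omega-1}\cdots P_1$, hence on $W_{\omega-1}$, hence on $G$. So $\pi h$ has exactly one fixed point for every $h\in G$, and b) holds with $Q=P_\omega^{-1}$.

Finally, if $G$ contains a $d$-system $P$ and has an orthomorphism $g$, then $gP$ is a $d$-system of orthomorphisms of $G$.
\end{proof}

The two requirements on $G$ pull in opposite directions. An orthomorphism prevents $G$ from being too large.

\begin{lemma}\label{lem:ortho}
Let $g$ be an orthomorphism of $G\le\Sym(A)$.
\begin{enumerate}[a)]
\item For $x\ne y$, the pairs $(x,y)$ and $(gx,gy)$ lie in different $G$-orbits.
\item If a subgroup $F\le G$ has exactly two orbits on $A$, one of them of size $n/m$ for an integer $m$, then $m^2$ divides $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
If a) failed, an element of $G$ would agree with $g$ at two points. For b), let $B$ be the orbit of size $b=n/m$, and let $t$ be the number of $x\in B$ with $gx\in B$. Then $n-2b+t$ points $x\notin B$ have $gx\notin B$. Averaging over $h\in F$ the number of points where $h$ agrees with $g$, we obtain
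\[
\frac tb+\frac{n-2b+t}{n-b}=1 .
\]
Hence $n/m^2=b^2/n=t$ is an integer.
\end{proof}

Averaging fixed points over a coset is standard (see \cite[Lemma 2.3]{EH}). M\"uller and Nagy \cite{MN} use a related divisibility count to rule out sharply transitive sets.

A $d$-system prevents $G$ from being too small, and it does so at every level of imprimitivity. Let $G$ be transitive, and let $C\subsetneq B$ be blocks of $G$, where singletons and $A$ count as blocks. The group induced by the setwise stabilizer $G_B$ on the translates of $C$ inside $B$ is called a \emph{section} of $G$. Its degree $|B|/|C|$ divides $n$, and it is primitive when $C$ is a maximal block in $B$.

\begin{lemma}\label{lem:section}
Suppose that $G$ contains a $d$-system, where $d\ge2$. In every section of $G$, each orbit of the stabilizer of a point on the other points has length at least $d$. In particular, every section has degree greater than $d$, and no section is regular.
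\end{lemma}
\begin{proof}
Let $L_1,\dots,L_d$ form the system, and let $C\subsetneq B$ define the section. Fix $\pi\in L_i$ and $j\ne i$. For each translate $C'$ of $C$ in $A$, exactly $|C|$ members $\sigma$ of $L_j$ satisfy $\sigma C'=\pi C'$. So there are exactly $n$ such pairs $(\sigma,C')$. Each of the $n$ members of $L_j$ occurs in a pair, since it agrees with $\pi$ at some point. Hence each agrees with $\pi$ on exactly one translate of $C$.

Now take $a\in C$, and let $\pi_j$ be the member of $L_j$ that fixes $a$. All the $\pi_j$ stabilize $C$ and $B$. By the first paragraph they map any other translate of $C$ to $d$ distinct translates.
\end{proof}

\section{Prime Alphabets and Smallest Alphabets}\label{sec:prime}

We first treat two cases in which Theorem~\ref{thm:group} leads back to a finite field.

\begin{theorem}\label{thm:prime}
Let $p$ be a prime and $\omega\ge p^2$. The following are equivalent.
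\begin{enumerate}[a)]
\item $\cN(\omega;d,d')$ is solvable over size $p$.
\item $p-1$ has a divisor $k$ with $d\le k\le p-1-d'$.
\item $\cN(\omega;d,d')$ has a scalar linear solution over $\GF(p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume a), and take $G$ and $Q$ from Theorem~\ref{thm:group}. The group $G$ is transitive, and by Lemma~\ref{lem:ortho}a) it is not $2$-transitive. By Burnside's theorem on groups of prime degree \cite{DM}, we may identify $A$ with $\GF(p)$ so that
\[
G=\{x\mapsto hx+c:\ h\in H,\ c\in\GF(p)\}
\]
for a subgroup $H\le\GF(p)^\times$. Put $k=|H|$. Lemma~\ref{lem:section} gives $k\ge d$. Sorted by slope, $G$ is a $k$-system, so $G\cup Q$ is a $(k+d')$-system. Lemma~\ref{lem:section}, applied to $\Sym(A)$, gives $k+d'\le p-1$.

Assume b), and let $H\le\GF(p)^\times$ have order $k$. As in \cite{SYLL}, let $v_i$ send $x_i-hx_{i-1}$ for $d$ distinct $h\in H$ when $i<\omega$, and for $d'$ distinct $h\in\GF(p)^\times\setminus H$ when $i=\omega$. Every product in Lemma~\ref{lem:systems} is an affine map with slope outside $H$, so it has one fixed point. This proves c), which implies a).
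\end{proof}

Thus, when $q'$ is prime and $\omega\ge q'^2$, the networks obtained from the subgroup order criterion \cite[Theorem 7]{SLL} have no solution of any kind over size $q'$. For instance, $\cN(289;5,10)$ has a linear solution over $\GF(16)$ and no solution over size $17$.

For combination networks, it is open whether the smallest alphabet always has prime power size: a projective plane of any other order would be a counterexample. For long networks $\cN(\omega;d)$ the question can be settled.

\begin{theorem}\label{thm:min}
Let $n\le3d$ and $\omega\ge n^2$. Then $\cN(\omega;d)$ is solvable over size $n$ if and only if $n$ is an odd prime power greater than $2d$, and in that case it has a scalar linear solution over $\GF(n)$. For $\omega\ge9d^2$, the minimum alphabet size over all codes is the least odd prime power greater than $2d$.
\end{theorem}
\begin{proof}
For an odd prime power $n>2d$, use the code in the previous proof with $H$ the group of nonzero squares in $\GF(n)$.

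Conversely, let $G$ be $d$-admissible. Since $n-1<3d$, Lemma~\ref{lem:section} shows that $G$ has at most two orbits on ordered pairs of distinct points. By Lemma~\ref{lem:ortho}a) it has exactly two, and an orthomorphism $g$ interchanges them. A point stabilizer therefore has two orbits of length $(n-1)/2\ge d$. So $n$ is odd and greater than $2d$.

The group $\langle G,g\rangle$ is $2$-transitive. Its subgroup preserving both orbits on pairs is normal, nontrivial and not $2$-transitive. A finite $2$-transitive group has a unique minimal normal subgroup, which is either elementary abelian and regular, or nonabelian simple. By the classification of $2$-transitive groups, in the second case it is itself $2$-transitive unless the degree is $28$ \cite{Cam}. So the first case holds here, and $n$ is a prime power. (This step is familiar from the study of self-complementary symmetric graphs \cite{Pei}.)

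For the last assertion we need an odd prime power in $(2d,3d]$. For $d=2,\dots,12$ take $5,7,9,11,13,17,17,19,23,23,25$. For $d\ge13$ use Nagura's theorem that $(x,6x/5)$ contains a prime whenever $x\ge25$ \cite{Nag}.
\end{proof}

\section{A Least Prime Factor Criterion}\label{sec:main}

For composite $n$, the group $G$ can have a section such as $\Sym(10)$, which contains counterexamples to Euler's conjecture. We shall use Lemma~\ref{lem:ortho}b) to exclude such sections, provided that $n$ avoids the degrees of unusual primitive groups.

\begin{definition}\label{def:exc}
An integer $m\ge2$ is \emph{exceptional} if some primitive group of degree $m$ is of none of the following types:
\begin{enumerate}[(T1)]
\item a solvable group of prime degree;
\item $\Alt(m)$ or $\Sym(m)$ in the natural action, with $m\ge5$;
\item $\PSL_2(r)$ or $\PGL_2(r)$ on the projective line, with $r=m-1\ge7$ prime.
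\end{enumerate}
\end{definition}

The following integers are exceptional: $p^a$ with $p$ prime and $a\ge2$ (affine groups); $m^2$ with $m\ge3$ (the group $\Sym(m)\wr\Sym(2)$); $\binom m2$ with $m\ge5$ (the action on pairs); and $6$ (the group $\PGL_2(5)$).

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\omega\ge n^2$. Suppose that no divisor of $n$ larger than $d$ is exceptional. The following are equivalent.
\begin{enumerate}[a)]
\item $\cN(\omega;d)$ is solvable over size $n$.
\item Every prime factor of $n$ exceeds $2d$.
\item $\cN(\omega;d)$ has a linear solution over $\mathbb Z_n$.
\end{enumerate}
The implication from b) to c) holds for all $n\ge2$ and $\omega\ge3$.
\end{theorem}
\begin{proof}
Assume b). Choose $\nu$ to be a quadratic nonresidue modulo every prime factor of $n$. For $1\le j\le d$, let $v_i$ send $x_i-j^2x_{i-1}$ if $i<\omega$, and let $v_\omega$ send $x_\omega-\nu j^2x_{\omega-1}$. The slopes at each node and their differences are units of $\mathbb Z_n$, and so is $1-\nu s^2$ for every $s$. Lemma~\ref{lem:systems} gives c), which implies a).

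Now assume a), and let $G$ be $d$-admissible on $A$. By Lemma~\ref{lem:section}, the degree of any section of $G$ is a divisor of $n$ larger than $d$, so it is not exceptional. Every primitive section is therefore of type (T1), (T2) or (T3).

Call a normal subgroup $N$ of $G$ \emph{closed} if it is the kernel of the action of $G$ on the set $\Sigma$ of $N$-orbits. In that case $\bar G=G/N$ is faithful on $\Sigma$, and its sections are sections of $G$. The preimage in $G$ of a subgroup of $\bar G$ contains $N$, so its orbits on $A$ correspond to its orbits on $\Sigma$. Lemma~\ref{lem:ortho}b) thus gives:
\begin{quote}
$(*)$ If a subgroup of $\bar G$ has exactly two orbits on $\Sigma$, one of them of size $|\Sigma|/m$ for an integer $m$, then $m^2$ divides $n$.
\end{quote}

Steps 1--3 show that $G$ is solvable. Suppose that it is not. Choose $N$ maximal among the solvable closed normal subgroups, and let $K$ be a minimal normal subgroup of $\bar G\ne1$.

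\smallskip
\noindent\emph{Step 1: $K$ is nonabelian.}
Otherwise $K$ is an elementary abelian $p$-group. The length of its orbits on $\Sigma$ is a power of $p$ and is the degree of a section, so it equals $p$. The kernel of $\bar G$ on the set of $K$-orbits normalizes a $p$-cycle on each orbit. It therefore embeds in a direct power of $\AGL_1(p)$ and is solvable. Its preimage in $G$ is solvable, closed and larger than $N$, a contradiction. Hence $K=T_1\times\cdots\times T_t$ with isomorphic nonabelian simple factors.

\smallskip
\noindent\emph{Step 2: on each $K$-orbit $\Delta$, one factor acts as $\Alt(m)$ or $\PSL_2(r)$ does in (T2) or (T3), and the others act trivially.}
Take a maximal block $B\subsetneq\Delta$, and let $m=|\Delta|/|B|$. In the corresponding primitive section, the image of $K$ is a transitive perfect normal subgroup. So the section is of type (T2) or (T3), and this image is its simple socle. After renumbering, $T_1$ maps isomorphically onto the socle and $K'=T_2\times\cdots\times T_t$ maps trivially. It remains to show that $|B|=1$.

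Suppose that $|B|>1$. Take a maximal block $C\subsetneq B$, and let $S$ be the corresponding primitive section, of degree $m'$. Then $mm'$ divides $n$. The stabilizer $K_B$ is transitive on $B$ and equals $U\times K'$, where $U=T_1\cap\bar G_B$. The group $\bar G_B\le\bar G_\Delta$ normalizes $K'$, hence also $T_1=C_K(K')$ and $U$. As $S$ is primitive, the image of $K'$ or of $U$ in $S$ is transitive.

If that of $K'$ is transitive, then $S$ has socle isomorphic to $T_1$. The simple groups in (T2) and (T3) are pairwise nonisomorphic, so $m'=m$. Then $m^2$ is an exceptional divisor of $n$ larger than $d$. So the image of $U$ is transitive, and there are three cases.
\begin{itemize}
\item $T_1=\Alt(m)$ with $m\ge6$. Then $U=\Alt(m-1)$ is the socle of $S$. So $m'=m-1$, and $\binom m2$ divides $n$.
\item $T_1=\Alt(5)$. Then $U=\Alt(4)$ is solvable, so $S$ is of type (T1). The only prime index of a subgroup of $\Alt(4)$ is $3$, so $15=\binom62$ divides $n$.
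\item $T_1=\PSL_2(r)$. Then $U=\{x\mapsto s^2x+c: s\neq 0\}$, and its translation subgroup $U_0$ is normal in $\bar G_B$. In the first section $T_1$ is faithful and $\bar G_B$ acts within $\AGL_1(r)$, so $[\bar G_B,U]\le U_0$. If $U_0$ acted trivially in $S$, then $S$ would have a transitive central subgroup and so be regular, contrary to Lemma~\ref{lem:section}. Hence $U_0$ acts transitively, $m'=r=m-1$, and $\binom m2$ divides $n$.
\end{itemize}
Each case gives an exceptional divisor of $n$ larger than $m>d$. Thus $|B|=1$.

\smallskip
\noindent\emph{Step 3: a subgroup with two orbits.}
All $K$-orbits have the same length $m$, and $m\ne6$ because $6$ is exceptional. So all subgroups of index $m$ in $T_i$ are conjugate. Indeed, in $\Alt(m)$ they are the point stabilizers, and in $\PSL_2(r)$ they are the normalizers of Sylow $r$-subgroups.

Choose $U_i<T_i$ of index $m$, put $K_0=U_1\times\cdots\times U_t$, and let $F$ be the normalizer of $K_0$ in $\bar G$. Every $\bar G$-conjugate of $K_0$ is a $K$-conjugate. Hence $\bar G=KF$, and $F$ permutes the $K$-orbits transitively. By Step 2, on each $K$-orbit the group $K_0$ fixes one point and is transitive on the other $m-1$. So $F$ has exactly two orbits on $\Sigma$, namely the $|\Sigma|/m$ fixed points of $K_0$ and the rest. By $(*)$, the exceptional integer $m^2>d$ divides $n$. This contradiction shows that $G$ is solvable.

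\smallskip
\noindent\emph{Step 4: the prime factors of $n$.}
Now every primitive section has prime degree greater than $d$. The degrees along a maximal chain of blocks multiply to $n$, so all prime factors of $n$ exceed $d$. Squares of primes are exceptional, so $n$ is squarefree.

Fix a prime $p\mid n$. This time choose $N$ maximal among the normal subgroups whose orbits have length prime to $p$. It is closed, and $p$ divides $|\Sigma|$. A minimal normal subgroup $K$ of $\bar G$ is elementary abelian. By the maximality of $N$, its orbit length is divisible by $p$, and so equals $p$. On a $K$-orbit $\Delta$, the group $\bar G_\Delta$ induces $\{x\mapsto hx+c: h\in H,\ c\in\GF(p)\}$ for some $H\le\GF(p)^\times$. Lemma~\ref{lem:section} gives $|H|\ge d$.

Suppose that $|H|=p-1$. By Hall's theorem, a Hall $p'$-subgroup $F_0$ of $\bar G_\Delta$ lies in a Hall $p'$-subgroup $F$ of $\bar G$, and then $F\cap\bar G_\Delta=F_0$. The index of $F$ is a power of $p$, while that of $\bar G_\Delta$ is prime to $p$. So $\bar G=F\bar G_\Delta$, and $F$ permutes the $K$-orbits transitively. On $\Delta$, the group $F_0$ induces a subgroup of order $p-1$ of $\AGL_1(p)$, whose orbits have lengths $1$ and $p-1$. Hence $F$ has exactly two orbits on $\Sigma$, one of size $|\Sigma|/p$. By $(*)$, $p^2$ divides $n$, a contradiction.

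Therefore $d\le|H|\le(p-1)/2$, which is b).
\end{proof}

The hypothesis of Theorem~\ref{thm:main} is rarely violated when $d$ is large. This follows from a rough version of the count of primitive degrees by Cameron, Neumann and Teague \cite{CNT}.

\begin{lemma}\label{lem:count}
For every $\varepsilon>0$ there are $O_\varepsilon(x^{1/2+\varepsilon})$ exceptional integers up to $x$. Consequently, for all $x,z\ge1$, the number of $n\le x$ with an exceptional divisor larger than $z$ is $O_\varepsilon(xz^{-1/2+\varepsilon})$.
\end{lemma}
\begin{proof}
The proof is in Appendix B.
\end{proof}

Let $\cS_d$ be the set of sizes over which $\cN(\omega;d)$ is solvable for every $\omega$. By Theorem~\ref{thm:group}, a single network $\cN(\omega;d)$ is solvable over a size $n\le\sqrt\omega$ exactly when $n\in\cS_d$. Let $\cR_d$ be the set of $n\ge2$ with no prime factor up to $2d$.

\begin{corollary}\label{cor:density}
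We have $\cR_d\subseteq\cS_d$, and $\cS_d\setminus\cR_d$ has $O_\varepsilon(xd^{-1/2+\varepsilon})$ members up to $x$. As $d\to\infty$, the upper and lower densities of $\cS_d$ are both
\[
\prod_{p\le2d}\Big(1-\frac1p\Big)+O_\varepsilon\big(d^{-1/2+\varepsilon}\big)=\frac{e^{-\gamma}+o(1)}{\log d},
\]
where $0<\varepsilon<1/2$ and $\gamma$ is Euler's constant.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, $\cR_d\subseteq\cS_d$, and every member of $\cS_d\setminus\cR_d$ has an exceptional divisor larger than $d$. Apply Lemma~\ref{lem:count} and Mertens' theorem.
\end{proof}

\begin{remark}
The exponent $-1/2$ is best possible. For an odd prime $p$ with $\sqrt{2d}<p\le2d$, the squares of $\GF(p^2)$ give $p^2\in\cS_d$. So $p^2\cR_d\subseteq\cS_d\setminus\cR_d$. These sets are disjoint, and their densities sum to $d^{-1/2+o(1)}$.
\end{remark}

\begin{corollary}\label{cor:euler}
There is a set of sizes $n\equiv2\pmod4$, of positive lower density, over which no network $\cN_{\omega,\mathbf d}$ with $\omega\ge n^2$ is solvable.
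\end{corollary}
\begin{proof}
Discarding grey nodes turns a solution of $\cN_{\omega,\mathbf d}$ into one of $\cN(\omega;2)$. Consider the integers $n=2k$ where $k$ has no prime factor up to $z\ge2$. Their density is at least a constant times $1/\log z$, and all their divisors larger than $2$ are larger than $z$. By Lemma~\ref{lem:count}, those with an exceptional divisor larger than $2$ have upper density $O(z^{-1/3})$. Fix a large $z$, and apply Theorem~\ref{thm:main} with $d=2$ to the others.
\end{proof}

For example, the tables of primitive groups \cite{DM} show that $19$ and $38$ are not exceptional. So a Swirl network with $\omega\ge38^2$ has no solution over size $38$, although orthogonal Latin squares of order $38$ exist and the network is solvable over $\GF(5)$.

\section{Construction of Solutions beyond the MacNeish Bound}\label{sec:construction}

Every solution exhibited so far is linear. One might therefore guess that for each $n\in\cS_d$ there is a linear solution over some abelian group of order $n$. This is false. In Step 3 above, an alternating group of degree $m$ was excluded only because $m^2$ did not divide $n$. We now build an admissible group from \emph{two} copies of $\Sym(m)$.

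Let $m,d\ge2$, and let $q$ be a prime power such that both $m$ and $d$ divide $q-1$. Let $H\le\GF(q)^\times$ have order $d$. Put $X=\mathbb Z_m^2$ and $Y=\GF(q^{d+1})$, and consider the group
\[
G=G_1\times\{x\mapsto hx+c:\ h\in H,\ c\in Y\},\qquad G_1=\Sym(m)\times\Sym(m),
\]
acting coordinatewise on $X\times Y$. We regard $X^2$ as an array in which the cell $((a,b),(a',b'))$ lies in row $(a,b)$ and column $(a',b')$.

The algorithm first forms a $q$-fold version of an orthomorphism of $G_1$. It then removes the multiplicity by means of hyperplanes over $\GF(q)$, a device that goes back to Wilson \cite{Wil}.

\begin{algorithm}\label{alg}
The output is a list $\Gamma$ of pairs of points of $X\times Y$.

\smallskip
\noindent\underline{\emph{Step 1}}. Define sets of cells by
\[
Z_i=\{a=i,\ b'=i\}\ \ (i\in\mathbb Z_m),\qquad Z'=\{a=0,\ a'=b\},\qquad Z''=\{b'=0,\ a'=b\}.
\]
List each $Z_i$ exactly $(q-1)/m$ times, and replace one copy of $Z_0$ by the two sets $Z'$ and $Z''$. Label the resulting $q$ sets as $Z^{(u)}$, $u\in\GF(q)$.

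\smallskip
\noindent\underline{\emph{Step 2}}. Let $I$ be the set of triples $s=(u,\alpha,\beta)$ with $(\alpha,\beta)\in Z^{(u)}$. Choose maps $\rho,\kappa:I\to\GF(q)$ such that $\rho$ is bijective on the triples with any given $\alpha$, and $\kappa$ is bijective on the triples with any given $\beta$.

\smallskip
\noindent\underline{\emph{Step 3}}. Choose $\xi$ with $Y=\GF(q)(\xi)$, and let $\phi:Y\to\GF(q)$ be the trace. Define $\GF(q)$-linear forms on $Y^2$ by
\[
\lambda(x,y)=\phi(x),\qquad \lambda_h(x,y)=\phi\Big(\frac{y-hx}{\xi-h}\Big)\quad(h\in H\cup\{0\}).
\]
For each $s=(u,\alpha,\beta)\in I$, choose $w_s\in Y^2$ with
\[
\lambda(w_s)=\rho(s),\qquad\lambda_0(w_s)=\kappa(s),\qquad\lambda_h(w_s)=u\ \text{ for all }h\in H.
\]

\smallskip
\noindent\underline{\emph{Step 4}}. Put $V_s=w_s+\{(x,\xi x):\phi(x)=0\}$. For every $s=(u,\alpha,\beta)\in I$ and $(x,y)\in V_s$, add the pair $((\alpha,x),(\beta,y))$ to $\Gamma$. \hfill$\blacksquare$
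\end{algorithm}

\begin{theorem}\label{thm:construction}
The choices in Algorithm~\ref{alg} are possible, and $\Gamma$ is the graph of an orthomorphism of $G$. If there are $d$ MOLS of order $m$, then $m^2q^{d+1}\in\cS_d$.
\end{theorem}
\begin{proof}
The graph of $(\sigma,\tau)\in G_1$ is $\{a'=\sigma a,\ b'=\tau b\}$. Together with the equations of $Z_i$, of $Z'$ or of $Z''$, these equations have exactly one solution. So each $Z^{(u)}$ meets the graph of each element of $G_1$ in exactly one cell.

The numbers of cells in row $(a,b)$ and in column $(a',b')$ are as follows, where brackets denote indicators:
\[
\begin{array}{c|ccc}
 & Z_i & Z' & Z''\\ \hline
\text{row} & m[a=i] & m[a=0] & 1\\
\text{column} & m[b'=i] & 1 & m[b'=0]
\end{array}
\]
Before the replacement in Step 1, every row and column contains $q-1$ cells, counted with multiplicity. The replacement adds one to each count. So $\rho$ and $\kappa$ exist.

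The $d+1$ elements $1/(\xi-h)$, $h\in H\cup\{0\}$, are linearly independent over $\GF(q)$. Indeed, a nontrivial relation would give a nonzero polynomial of degree at most $d$ with root $\xi$. In the coordinates $x$ and $z=y-\xi x$, we have $\lambda=\phi(x)$ and $\lambda_h-\lambda=\phi(z/(\xi-h))$. The trace form is nondegenerate, so the $d+2$ forms in Step 3 are independent. So $w_s$ exists.

The map $(x,y)\mapsto x$ sends $V_s$ bijectively onto $\{x:\phi(x)=\rho(s)\}$. For $h\in H\cup\{0\}$, the map $(x,y)\mapsto y-hx$ sends $V_s$ bijectively onto
\begin{equation}\label{eq:hyper}
\{c\in Y:\ \phi(c/(\xi-h))=\lambda_h(w_s)\}.
\end{equation}
Given $(\alpha,x)$, exactly one triple $s$ with row $\alpha$ has $\rho(s)=\phi(x)$. So $(\alpha,x)$ is the first entry of exactly one pair in $\Gamma$. Likewise, by \eqref{eq:hyper} with $h=0$ and the choice of $\kappa$, each $(\beta,y)$ is the second entry of exactly one pair. Thus $\Gamma$ is the graph of a permutation $g$.

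Consider the element $(\theta,\ x\mapsto hx+c)$ of $G$. By \eqref{eq:hyper}, the points where it agrees with $g$ correspond bijectively to the triples $(u,\alpha,\beta)\in I$ with $u=\phi(c/(\xi-h))$ and $\beta=\theta\alpha$. By the first paragraph there is exactly one such triple. So $g$ is an orthomorphism.

Finally, let $L_1,\dots,L_d$ form a $d$-system on $\mathbb Z_m$, and write $H=\{h_1,\dots,h_d\}$. The sets $L_j\times L_j\times\{x\mapsto h_jx+c: c\in Y\}$ form a $d$-system in $G$. Now apply Theorem~\ref{thm:group}.
\end{proof}

\begin{corollary}\label{cor:nonlinear}
For every $d\ge2$, the set $\cS_d$ contains a set of sizes $n\equiv4\pmod8$ of positive density. For $\omega\ge16$, the network $\cN(\omega;d)$ has no linear solution over any abelian group of such an order.
\end{corollary}
\begin{proof}
By \cite{CES} there is $m\equiv2\pmod4$ with $d$ MOLS of order $m$. Take a prime $q\equiv1\pmod{md}$. Then $m^2q^{d+1}\cR_d\subseteq\cS_d$, and all these sizes are $4$ modulo $8$. A linear solution over a group of such an order would restrict to a solution over its Sylow $2$-subgroup, which has size $4$. This contradicts Theorem~\ref{thm:min}.
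\end{proof}

For instance, $m=10$ and $q=11$ show that every Swirl network is solvable over size $133100$. The construction needs a square factor, and Corollary~\ref{cor:euler} covers only a positive proportion of the sizes $n\equiv2\pmod4$. We have not decided the full analogue of Euler's conjecture.

\smallskip
\noindent\textbf{Problem}. Does $\cS_2$ contain an integer $n\equiv2\pmod4$?

\section{Summary}

For $\omega\ge n^2$, the network $\cN(\omega;d,d')$ is solvable over size $n$ exactly when a suitable permutation group of degree $n$ exists. Over prime alphabets this group is affine, and the subgroup order condition of Sun, Li and Li holds for all codes. For $d'=d$ and sizes with no exceptional divisor larger than $d$, the group is solvable, and solvability of the network is decided by the least prime factor of $n$. So the proportion of sizes that serve every $\omega$ tends to zero as $d$ grows, although $d$ MOLS exist for all large orders. At certain sizes with a square factor, counterexamples to MacNeish's conjecture do lift to solutions, and no linear code exists over those alphabets.

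\section*{Appendix. Lemma Proofs}

\subsection*{A. Proof of Lemma~\ref{lem:systems}}

In a solution, the $\omega$ symbols leaving the source determine the message. We may therefore take them to be the message $(x_1,\dots,x_\omega)$. We may also let nodes with one incoming edge forward their symbol. A code is then a family of functions $f_{ij}(x_{i-1},x_i)$, one for each grey node. It is a solution when the functions seen by each receiver define a bijection $A^\omega\to A^\omega$.

Regard a grey node of $v_i$ as an edge joining $u_{i-1}$ and $u_i$. A set of $\omega$ grey nodes has a receiver exactly when its members can be matched to distinct endpoints. Equivalently, each component of the resulting multigraph on $u_1,\dots,u_\omega$ contains exactly one cycle. So there are two kinds of receiver:
\begin{enumerate}[i)]
\item the multigraph is a single cycle, with one grey node from every $v_i$;
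\item every component is a path with exactly one edge doubled.
\end{enumerate}

Suppose that the code is a solution. For $j\ne j'$, some receiver of kind ii) sees $f_{ij}$ and $f_{ij'}$. Hence $(f_{ij},f_{ij'}):A^2\to A^2$ is surjective, and so bijective. Some receiver of kind ii) sees $f_{i-1,1}$, $f_{i-1,2}$ and $f_{ij}$, and no function from $v_{i+1}$. These three functions define a surjection, and so a bijection, from the triples $(x_{i-2},x_{i-1},x_i)$ to $A^3$. Hence $f_{ij}$ is injective in $x_i$. By symmetry it is injective in $x_{i-1}$.

So the level sets of $f_{ij}$ are the graphs of the members of a sharply transitive set, and for fixed $i$ these sets form a $d_i$-system $P_i$. The symbols at a receiver of kind i) specify permutations $\pi_i\in P_i$ with $x_i=\pi_ix_{i-1}$, and every choice of the $\pi_i$ arises from some receiver and some tuple of symbols. The messages consistent with these symbols correspond to the fixed points of $\pi_\omega\cdots\pi_1$. So there is exactly one fixed point.

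Conversely, take the code described in the lemma. Receivers of kind i) decode by the fixed point condition. In each component, a receiver of kind ii) recovers the symbols at the ends of the doubled edge by orthogonality. It then recovers the others one at a time along the path. \hfill$\blacksquare$

\subsection*{B. Proof of Lemma~\ref{lem:count}}

Besides the classification of finite simple groups, we use the following facts.
\begin{itemize}
\item (O'Nan--Scott \cite{DM}.) A primitive group that is neither almost simple nor of type (T1) has degree equal to a proper power or to the order of a nonabelian simple group.
\item (Bochert \cite{DM}.) A primitive subgroup of $\Sym(k)$ not containing $\Alt(k)$ has index at least $\lfloor(k+1)/2\rfloor!$.
\item With finitely many exceptions, a simple group of Lie type over $\GF(q)$ with untwisted rank $\ell$ has order at most $q^{4\ell^2}$ and has no proper subgroup of index less than $q^\ell$. The minimal indices are listed in \cite{GMPS}.
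\item (Dickson \cite{Dic}.) For a prime $r\ge7$, a proper subgroup of $\PSL_2(r)$ either has a normal subgroup of order $r$ or has order at most $\max(r+1,60)$.
\end{itemize}

Fix $0<\varepsilon<1/4$ and put $\sigma=1/2+\varepsilon$. Implied constants may depend on $\varepsilon$. If an integer $M$ has $k=O(\log^2x)$ distinct prime factors, then the number of its divisors up to $x$ is at most
\begin{equation}\label{eq:rankin}
x^\sigma\prod_{p\mid M}(1-p^{-\sigma})^{-1}\le x^\sigma\exp\big(O(k^{1-\sigma})\big)=O(x^{1/2+2\varepsilon}).
\end{equation}

There are $O(\sqrt x)$ proper powers up to $x$. Let $m\le x$ be any other exceptional integer. Then for some nonabelian simple group $T$, either $m=|T|$, or $m$ is the degree of a primitive group with socle $T$ that is not of type (T2) or (T3). In both cases $m$ is the index of a proper subgroup of $T$. Any finite set of groups $T$ contributes $O(1)$ values, so three cases remain.

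\emph{Alternating groups $T=\Alt(k)$, $k\ge7$.} If $m\neq|T|$ and the point stabilizer is intransitive on the $k$ letters, then $m=\binom kj$ with $2\le j<k/2$. Here $k=O(\sqrt x)$ and $j\le\log_2x$, which gives $O(\sqrt x\log x)$ values. If the stabilizer is transitive and imprimitive, with $b$ blocks of size $a$, then
\[
m=\frac{k!}{a!^{\,b}\,b!}=\prod_{i=2}^b\binom{ia-1}{a-1}\ge2^{(a-1)(b-1)}\ge2^{k/4}.
\]
Thus $k=O(\log x)$. The same holds if the stabilizer is primitive, by Bochert's bound, and if $m=|T|$. By \eqref{eq:rankin}, these cases give $O(x^{1/2+2\varepsilon}\log x)$ values.

\emph{Lie type with $\ell>1/\varepsilon$.} Since $q^\ell\le x$, we have $q\le x^\varepsilon$ and $\ell\le\log_2x$. There are $O(x^\varepsilon\log x)$ such groups, and $\log|T|=O(\log^2x)$. By \eqref{eq:rankin}, they give $O(x^{1/2+3\varepsilon}\log x)$ values.

\emph{Lie type with $\ell\le1/\varepsilon$.} Here $|T|\le x^{4/\varepsilon}$, so $|T|$ has $O(x^\varepsilon)$ divisors. It suffices to show that only $O(\sqrt x)$ groups $T$ occur. This is clear if $\ell\ge2$, or if $\ell=1$ and $q$ is not prime. Let $T=\PSL_2(r)$ with $r\ge7$ prime. If the point stabilizer in $T$ has a normal subgroup of order $r$, then by maximality the full point stabilizer is the normalizer of that subgroup, and the action is of type (T3). Otherwise Dickson's theorem gives $m\ge|T|/\max(r+1,60)$, so $r=O(\sqrt x)$.

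Since $\varepsilon$ is arbitrary, the first assertion follows. By partial summation, the sum of $1/m$ over exceptional $m>z$ is $O_\varepsilon(z^{-1/2+\varepsilon})$. Each $m$ has at most $x/m$ multiples up to $x$, which gives the second assertion. \hfill$\blacksquare$

\end{document}
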